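# Sequential sampling in periodic functional deconvolution: the exact range of the gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function in a Besov ball $B^s_{p,q}$ is to be recovered in $L^2$ from $n$ noisy values of its convolutions with a known family of blurring functions. We ask how much is gained by choosing each channel and each sampling point after seeing the earlier data. The blurring functions are only assumed to be bounded in $L^2$. Let $\alpha$ and $\beta$ be the exponents of the best minimax rates for continuous data and for sequential sampling. For $s>(1/p-1/2)_+$, we show that $\alpha$ is also the exponent of the best discrete design fixed in advance, and that $\beta=\alpha$ whenever $p\ge2$ or $\beta\ge 1-p/2$. For $0<\beta<1-p/2$, we show that $0\le 1/\alpha-1/\beta\le\kappa(\beta)$, with an explicit $\kappa(\beta)\le 1/(4s+1-2/p)$. If $s\ge 2/p-1$, every pair allowed by these inequalities is attained, up to logarithmic factors, by a kernel with countably many channels and a design with three stages. Hence sequential sampling can improve the rate over a Besov ball by a power of $n$.

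*Key words:* Besov spaces, functional deconvolution, minimax rates, multichannel deconvolution, optimal design, sequential sampling.

## 1. Introduction

Let $T=[0,1]$, let $U$ be an interval, and let $f(\cdot)$ and $g(u,\cdot)$, $u\in U$, be real functions of period one. In the *continuous* functional deconvolution model, the unknown $f$ is estimated from

$$y(u,t)=f*g(u,t)+n^{-1/2}z(u,t),\qquad f*g(u,t)=\int_T f(x)g(u,t-x)\,dx. \tag{1.1}$$

The kernel $g$ is known, and $z$ is Gaussian white noise on $U\times T$ with respect to $\mu(du)\,dt$. The probability measure $\mu$ describes how the effort is shared among the channels $u$. In the *discrete* model, the data are

$$y_i=f*g(u_i,t_i)+z_i,\qquad i=1,\dots,n, \tag{1.2}$$

with independent standard Gaussian $z_i$.

Pensky and Sapatinas (2009) introduced these models, with uniform $\mu$ and a product grid, as a common framework for multichannel deconvolution and for the recovery of initial or boundary data of partial differential equations. They obtained minimax rates over Besov balls when the Fourier coefficients of $g$, averaged over the channels, decay regularly. They also asked when continuous data are better than discrete data, and how the channels should be selected. Pensky and Sapatinas (2010) gave conditions under which the two models have the same rates. For irregular kernels the design matters, as the boxcar kernel shows [see Johnstone and Raimondo (2004), De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011)].

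In these papers the design is fixed in advance. A discrete experiment, however, can also be run sequentially. For direct regression over smoothness classes, this does not change the exponent of the rate [see Castro, Willett and Nowak (2005) and Bull (2013)]. For sparse vectors with unrestricted linear measurements, the minimax gain is at most logarithmic [see Haupt, Castro and Nowak (2011) and Arias-Castro, Candès and Davenport (2013)]. Polynomial gains are known for nonconvex classes of images [Korostelev (1999)]. They are also known for noiseless randomized algorithms on mixed-norm balls [Heinrich (2024)], and Krieg, Novak and Ullrich (2025) bound the gain in the noiseless setting.

In what follows, we make no regularity assumption on $g$, so that its Fourier coefficients may oscillate or vanish. For $s>(1/p-1/2)_+$ and every kernel that is bounded in $L^2(T)$ uniformly in $u$, we prove the following.

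1. Continuous data are never better, beyond constant factors, than suitably chosen fixed points.
2. Sequential sampling cannot improve the exponent of the rate if $p\ge2$, or if the sequential rate is $n^{-(1-p/2)}$ or faster. The latter rate marks the boundary between the dense and the sparse case in Pensky and Sapatinas (2009).
3. For slower rates, the improvement obeys an explicit bound. In terms of sample size, the saving at accuracy $\varepsilon$ is at most $\varepsilon^{-2/(4s+1-2/p)}$, up to logarithmic factors in both sample size and accuracy.

For $1\le p<2$ and $s\ge2/p-1$, we construct kernels that attain every improvement allowed by this bound. Together, these results give all possible pairs of distinct exponents, in a range of $s$ that contains the range $s>1/\min(p,2)$ of Pensky and Sapatinas (2009).

Section 2 fixes the notation. Section 3 gives three constraints on sequential designs, and Section 4 turns them into upper bounds for the continuous model. Section 5 contains the examples. Section 6 compares the continuous, passive and sequential models. All proofs are in Section 7.

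## 2. Designs, risks and Besov balls

Write $\|\cdot\|$ and $\|\cdot\|_p$ for the norms of $L^2(T)$ and $L^p(T)$, and $|\cdot|_p$ for the $\ell_p$-norm of a vector. Throughout, $g$ is measurable and

$$\sup_{u\in U}\|g(u,\cdot)\|\le1. \tag{2.1}$$

Any other finite bound reduces to this one by rescaling $f$. Let $h_m$ and $g_m(u)$ denote Fourier coefficients, and put

$$\tau_\mu(m)=\int_U|g_m(u)|^2\mu(du),\qquad \|h\|_\mu^2=\sum_m\tau_\mu(m)|h_m|^2 .$$

Model (1.1) amounts to observing each $f_m$ with variance $1/(n\tau_\mu(m))$. We call $n$ its precision.

A design in (1.2) is *sequential* if $(u_i,t_i)$ is a measurable function of $y_1,\dots,y_{i-1}$ and of an independent randomization. It is *passive* if it depends on the randomization only. Let $B=B^s_{p,q}(A)$ be a Besov ball, with $1\le p,q\le\infty$. We denote by

$$R_n^{\rm con},\qquad R_n^{\rm pas},\qquad R_n^{\rm seq}$$

the infima of $\sup_{f\in B}\mathbb E\|\hat f-f\|^2$ over all estimators and, respectively, over all $\mu$, all passive designs and all sequential designs. Set

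$$\gamma=(2/p-1)_+,\qquad s^*=s-\gamma/2,$$

and assume throughout that $s^*>0$.

Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to one on $[0,1]$ and to zero on $[3/2,\infty)$. Put $\chi_0(m)=\chi(m)$ and $\chi_j(m)=\chi(2^{-j}m)-\chi(2^{1-j}m)$ for $j\ge1$. Let $\Delta_j$ be the operator with multiplier $\chi_j$, so that $f=\sum_j\Delta_jf$. Let $V_j$ be the space of real trigonometric polynomials of degree less than $2^{j+1}$, and let

$$K_j=\{h\in V_j:\|h\|_p\le2^{-js}\}.$$

We use only the following standard property of $B$, valid for any of the usual equivalent Besov norms. There are constants $A_0,A_1>0$ such that

$$A_0K_j\subset B\quad\text{and}\quad \Delta_jB\subset A_1K_j,\qquad j\ge0. \tag{2.2}$$

At level $j$ we write $N=2^{j+2}$. The *grid vector* of $h\in V_j$ is $x=(N^{-1/2}h(i/N))_{i=1}^N$, and $|x|_2=\|h\|$. For $p\le2$, the Marcinkiewicz–Zygmund inequality [Zygmund (1959), Chapter X] gives

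$$|x|_p\le C2^{-js^*},\qquad h\in K_j. \tag{2.3}$$

For every $p$, it follows that $\|h\|\le C2^{-js^*}$ on $K_j$.

The symbols $c$ and $C$ denote positive constants, independent of $n$ and $j$. We write $a\lesssim b$ if $a\le Cb(\ln n)^C$, and always take $n\ge3$.

## 3. Minimax lower bounds for sequential designs

Let $H(E,\varepsilon)$ be the logarithm of the least number of $L^2$-balls of radius $\varepsilon$ that cover $E$. The functions at level $j$ that are hard to see under $\mu$ form the sets

$$E_j(\mu,\eta)=\{h\in K_j:\|h\|_\mu^2\le\eta\}.$$

The first two lemmas state that, if some sequential design is accurate, then these sets are small for certain fixed measures.

**Lemma 1.** *If $R_n^{\rm seq}<\varepsilon^2$, there is a measure $\mu_*$ such that $\|h\|\le C\varepsilon$ for all $j$ and all $h\in E_j(\mu_*,6/n)$. In particular, $R_n^{\rm seq}\ge c/n$.*

**Lemma 2.** *For every $j$ there is a measure $\mu_j$ such that $R_n^{\rm seq}<\varepsilon^2$ implies*

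$$H(E_j(\mu_j,\eta),C\varepsilon)\le C\bigl(1+\sqrt{2^jn\eta}\bigr),\qquad\eta>0. \tag{3.1}$$

**Lemma 3.** *Let $S_j=\inf_\mu\sum_{|m|<2^{j+1}}1/\tau_\mu(m)\in(0,\infty]$. Then*

$$R_n^{\rm seq}\ge c\min\{S_j/n,\ 2^{-2js}/(j+1)\}.$$

**Remark 1.** The square root in (3.1) is the main point. A sequential design can place all its observations where the signal is largest, so a direct bound on Kullback–Leibler divergences gives only $2^jn\eta$. The improvement comes from the fact that an informative observation must move the posterior mean, whose total squared movement is limited.

## 4. Minimax upper bounds for the continuous model

The next lemma converts entropy bounds into an estimator.

**Lemma 4.** *Let $\ell\ge1$ and $\eta_0,\dots,\eta_\ell>0$. Suppose that $E_j(\mu,\eta_0)=K_j$, that $\|h\|\le\varepsilon$ on $E_j(\mu,\eta_\ell)$, and that, for a sufficiently large constant $C$,*

$$n\eta_{i+1}\ge C\ell\,\bigl[H(E_j(\mu,\eta_i),\varepsilon)+\ln(2+1/\varepsilon)\bigr],\qquad 0\le i<\ell. \tag{4.1}$$

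*Then $\Delta_jf$ can be estimated from (1.1) with risk at most $C9^\ell\varepsilon^2$, uniformly over $B$.*

Our first theorem compares sample sizes and is nonasymptotic.

**Theorem 1.** *Let $1\le p<2$ and $s>\gamma/2$, and let (2.1) hold. If $R_n^{\rm seq}<\varepsilon^2\le1$, then*

$$R^{\rm con}_{n'}\le C\varepsilon^2(\ln n)^C\qquad\text{for all }\ n'\ge Cn\,\varepsilon^{-2/(4s-\gamma)}(\ln n)^C.$$

*The constant $C$ depends on the Besov ball only, and not on $g$.*

More can be said if a sequential rate is available for all $n$. For $0<\beta\le1$, define

$$\rho=\frac{\gamma(1-\beta)}{\beta},\qquad\bar\rho=\min\{2,\max(1,\rho)\},\qquad \kappa(\beta)=\frac{\bar\rho-1}{2s\bar\rho-\gamma}. \tag{4.2}$$

Thus $\kappa\equiv0$ for $p\ge2$. For $p<2$,

$$\kappa(\beta)=\begin{cases}0,&\beta\ge1-p/2,\\[4pt] \dfrac{\gamma(1-\beta)-\beta}{\gamma\,[2s(1-\beta)-\beta]},&\dfrac{2-p}{2+p}\le\beta\le1-p/2,\\[10pt] \dfrac1{4s-\gamma},&\beta\le\dfrac{2-p}{2+p}.\end{cases}$$

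**Theorem 2.** *Let $1\le p\le\infty$, $s>\gamma/2$ and $0<\beta\le1$, and let (2.1) hold. If $R_n^{\rm seq}\lesssim n^{-\beta}$, then*

$$R_n^{\rm con}\lesssim n^{-\alpha},\qquad\text{where }\ \frac1\alpha=\frac1\beta+\kappa(\beta).$$

**Remark 2.** Neither theorem requires the minimax rate of the kernel to be computed. The designs and estimators may depend on $g$, $n$ and $B$. We claim neither adaptivity to the smoothness nor computational efficiency.

## 5. Examples

**Example 1** (*Regular kernels*). Suppose that $\sup_u|g_m(u)|\le C(1+|m|)^{-\nu}$, with $\nu>0$. Then $S_j\ge c2^{j(2\nu+1)}$, and Lemma 3 gives $n^{-2s/(2s+2\nu+1)}\lesssim R_n^{\rm seq}$. For $p<2$, Lemma 1, applied to a multiple of one periodized Meyer wavelet, also gives $R_n^{\rm seq}\ge cn^{-s^*/(s^*+\nu)}$.

Suppose also that $\tau_\mu(m)\ge c(1+|m|)^{-2\nu}$ for uniform $\mu$, and that $s>1/\min(p,2)$. Then the wavelet estimator of Pensky and Sapatinas (2009) attains these lower bounds up to logarithmic factors, so it is near-optimal even among sequential procedures. This covers their wave equation example, where $g_m(u)=\sin(2\pi mu)/(2\pi m)$.

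**Example 2** (*Kernels with a polynomial gain*). Let $1\le p<2$, $s\ge\gamma$ and $0<\beta<1-p/2$, so that $\rho>1$. Choose $\theta\in[0,1-1/\bar\rho]$ and put

$$s_\theta=s^*+\frac{\theta\gamma}2,\qquad\nu=\frac{s_\theta(1-\beta)}{\beta},\qquad\frac1\alpha=\frac1\beta+\frac{\theta}{2s_\theta}. \tag{5.1}$$

As $\theta$ varies, $\theta/(2s_\theta)$ takes every value in $[0,\kappa(\beta)]$. Since $2s^*\ge\gamma$,

$$2\nu=(2s^*/\gamma+\theta)\rho\ge1+\theta. \tag{5.2}$$

We need the following known result [Talagrand (1998); see also Guédon, Mendelson, Pajor and Tomczak-Jaegermann (2008)]. Any $d$ distinct characters of a finite abelian group contain at least $cd$ characters on whose complex span $\|\cdot\|_{L^2}\le C\ln(2d)\|\cdot\|_{L^1}$. Here the measure is the uniform probability and the constants are absolute.

At level $j$, write $N=kW$, where $k=2^{\lfloor\theta j\rfloor+2}$. Apply the result to the frequencies $1,\dots,k/2-1$ of $\mathbb Z_k$, and call the selected set $D_j$. The projection onto these $k/2-1$ frequencies has norm at most $C\ln k$ on $\ell_1$. Therefore $|D_j|\ge ck$, and every real vector $v$ on $\mathbb Z_k$ with spectrum in $D_j\cup(-D_j)$ satisfies

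$$|v|_2\le C(\ln k)^2k^{-1/2}|v|_1. \tag{5.3}$$

Each level has a *weak* and a *strong* channel, with Fourier coefficients

$$N^{-\nu}\chi_j(m)\qquad\text{and}\qquad N^{-1/2}\chi_j(m)\,\mathbb I\{m\bmod k\notin D_j\cup(-D_j)\}, \tag{5.4}$$

respectively. Partition $U$ into countably many nonempty intervals, and let $g(u,\cdot)$ be one of these functions on each. Condition (2.1) holds by (5.2).

**Theorem 3.** *Let $1\le p<2$, $s\ge2/p-1$, $0<\beta<1-p/2$ and $0\le1/\alpha-1/\beta\le\kappa(\beta)$. For the kernel (5.4), with $\theta$ determined by (5.1),*

$$cn^{-\beta}\le R_n^{\rm seq}\lesssim n^{-\beta},\qquad cn^{-\alpha}\le R_n^{\rm pas}\lesssim n^{-\alpha},\qquad cn^{-\alpha}\le R_n^{\rm con}\lesssim n^{-\alpha}.$$

*The sequential upper bound is attained by a design with three stages.*

**Remark 3.** The grid at level $j$ splits into $W$ arithmetic progressions of length $k$. By (5.3), a signal missed by the strong channel is spread out on each progression that it occupies. Since $p<2$, it can be large on only a few progressions. A few random points per progression locate these, and the remaining observations are spent there.

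## 6. Discussion: continuous, passive and sequential models

Define the exponents of the kernel $g$ by

$$\alpha_g=\liminf_{n\to\infty}\frac{\ln(1/R_n^{\rm con})}{\ln n},\qquad\beta_g=\liminf_{n\to\infty}\frac{\ln(1/R_n^{\rm seq})}{\ln n}.$$

The next statement shows that the continuous model is the right idealization of passive sampling, however irregular the kernel is.

**Theorem 4.** *Let $s>\gamma/2$ and let (2.1) hold.*

(i) *There is a nonrandom design with $15n$ points whose minimax risk is at most $CR_n^{\rm con}$. The constant depends on the Besov ball only.*

(ii) *The exponent $\alpha_g$ is unchanged if $R_n^{\rm con}$ is replaced by $R_n^{\rm pas}$.*

Part (i) gives $\alpha_g\le\beta_g$. Applying Theorem 2 with $\beta\uparrow\beta_g$, and then Theorem 3, we obtain our main conclusion.

**Corollary 1.** *If $p\ge2$ and $s>0$, then $\alpha_g=\beta_g$ for every kernel satisfying (2.1). If $1\le p<2$ and $s\ge2/p-1$, then a pair $(\alpha,\beta)$ with $\alpha\ne\beta$ equals $(\alpha_g,\beta_g)$ for some such kernel if and only if*

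$$0<\alpha<\beta<1-\frac p2\qquad\text{and}\qquad\frac1\alpha-\frac1\beta\le\kappa(\beta).$$

*For $1\le p<2$ and $1/p-1/2<s<2/p-1$, these conditions remain necessary.*

For instance, take $s=p=1$. A sequential exponent of at least $1/2$ can always be matched passively. A sequential exponent of $1/3$ guarantees a passive exponent of $3/10$, and in general no more.

The points in Theorem 4 are chosen freely and need not form a product grid. Theorems 1 and 2 also apply when there are finitely many channels, or when only the $u_i$ are chosen sequentially. We do not know the largest gain under either restriction, because Example 2 uses countably many channels and chooses the $t_i$ sequentially.

## 7. Proofs

### 7.1. Lower bounds

Let $P_f$ be the law of the randomization and the data under a given sequential design. By the chain rule,

$$\mathrm{KL}(P_f,P_{f'})=\frac12\,\mathbb E_f\sum_{i=1}^n\bigl[(f-f')*g(u_i,t_i)\bigr]^2. \tag{7.1}$$

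Let $\mathcal T_j$ be the closure of the set of vectors $(\tau_\mu(m))_{|m|<2^{j+1}}$. It is compact and convex.

**Proof of Lemma 1.** Take a procedure with risk at most $\varepsilon^2$, and let $\mu_*=\mathbb E_0\,n^{-1}\sum_i\delta_{u_i}$. For $h\in E_j(\mu_*,6/n)$, all the functions $A_0h(\cdot-x)$ belong to $B$. By (7.1),

$$\int_T\mathrm{KL}(P_0,P_{A_0h(\cdot-x)})\,dx=\tfrac12A_0^2\,n\|h\|_{\mu_*}^2\le3A_0^2.$$

Hence some translate has divergence at most $3A_0^2$, and the two-point bound gives $\varepsilon^2\ge c\|h\|^2$. The last assertion follows on taking $h\equiv n^{-1/2}$. ∎

**Proof of Lemma 2.** We start with the argument of Kiefer and Wolfowitz (1960). Ignore the frequencies at which $g_m(u)=0$ for all $u$, and let $\tau$ maximize $\sum_m\ln\tau(m)$ over $\mathcal T_j$. Differentiating toward a point mass at $u$ gives $\sum_m|g_m(u)|^2/\tau(m)\le N$. Choose $\mu_j$ with $\tau_{\mu_j}\ge\tau/2$. By the Cauchy–Schwarz inequality,

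$$|h*g(u,t)|^2\le2N\|h\|_{\mu_j}^2,\qquad h\in V_j,\ u\in U,\ t\in T. \tag{7.2}$$

Take a procedure with risk at most $\varepsilon^2$. Let $f$ be uniformly distributed on $M$ points of $A_0E_j(\mu_j,\eta)$ whose mutual $L^2$-distances exceed $4\varepsilon$. Let $\mathcal F_i$ be generated by the randomization and $y_1,\dots,y_i$, and put

$$f^{(i)}=\mathbb E(f\mid\mathcal F_i),\qquad Z_i=f*g(u_i,t_i),\qquad v_i=\operatorname{Var}(Z_i\mid\mathcal F_{i-1}).$$

The point $(u_i,t_i)$ is $\mathcal F_{i-1}$-measurable, so

$$d_i:=(f^{(i)}-f^{(i-1)})*g(u_i,t_i)=\mathbb E(Z_i\mid\mathcal F_i)-\mathbb E(Z_i\mid\mathcal F_{i-1}).$$

Given $\mathcal F_{i-1}$, the covariance of $d_i$ and $y_i$ is $v_i$, and the variance of $y_i$ is $1+v_i$. Hence $\mathbb E(d_i^2\mid\mathcal F_{i-1})\ge v_i^2/(1+v_i)$. By (7.2) and the orthogonality of martingale increments,

$$\sum_{i=1}^n\mathbb E\frac{v_i^2}{1+v_i}\le2N\sum_{i=1}^n\mathbb E\|f^{(i)}-f^{(i-1)}\|_{\mu_j}^2\le2NA_0^2\eta.$$

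Let $I$ be the mutual information between $f$ and $\mathcal F_n$. We use the chain rule, the maximum entropy property of the Gaussian law, the inequality $\ln(1+v)\le v/\sqrt{1+v}$ and the Cauchy–Schwarz inequality. They give

$$I\le\frac12\sum_{i=1}^n\mathbb E\ln(1+v_i)\le\frac12\sqrt{2nNA_0^2\eta}.$$

By Markov's inequality, the point nearest to $\hat f$ equals $f$ with probability at least $3/4$. Fano's inequality yields $\frac34\ln M\le I+\ln2$. A maximal separated set is a cover, and (3.1) follows. ∎

**Proof of Lemma 3.** For $\delta>0$, let $\tau$ minimize $\sum_m(\tau(m)+\delta)^{-1}$ over $\mathcal T_j$, and let $S$ be the minimum. By compactness, $S\uparrow S_j$ as $\delta\downarrow0$. Differentiating toward a point mass gives

$$\sum_m\frac{|g_m(u)|^2}{(\tau(m)+\delta)^2}\le S,\qquad u\in U. \tag{7.3}$$

Let $(\phi_m)$ be the real trigonometric basis of $V_j$, so that $|\phi_m*g(u,t)|^2\le2|g_m(u)|^2$. Put

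$$V=\min\Bigl\{\frac S{8n},\frac{c\,2^{-2js}}{j+1}\Bigr\},\qquad v_m=\frac{V}{S(\tau(m)+\delta)},\qquad f=\sum_m\xi_m\sqrt{v_m}\,\phi_m,$$

with independent random signs $\xi_m$. Then $\sum_mv_m=V$. By the Salem–Zygmund inequality [Kahane (1985), Chapter 6], $\|f\|_\infty\le C\sqrt{(j+1)V}$ with probability at least $7/8$. For small $c$, this event implies $f\in B$.

Let $\pi_m$ be the total variation distance between the laws of the data given $\xi_m=1$ and given $\xi_m=-1$. Convexity, Pinsker's inequality and (7.1) give $\pi_m^2\le2v_m\mathbb E\sum_i|g_m(u_i)|^2$. By (7.3),

$$\sum_mv_m\pi_m^2\le2nV^2/S\le V/4,$$

and hence $\sum_mv_m\pi_m\le V/2$.

Estimate $\xi_m$ by the sign of the corresponding coefficient of $\hat f$. The loss $\sum_mv_m\mathbb I\{\hat\xi_m\ne\xi_m\}$ has mean at least $\sum_mv_m(1-\pi_m)/2\ge V/4$. It is also bounded by $\min(V,\|\hat f-f\|^2)$. The event $f\notin B$ contributes at most $V/8$ to its mean, so $R_n^{\rm seq}\ge V/8$. Now let $\delta\downarrow0$. ∎

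### 7.2. Upper bounds

**Proof of Lemma 4.** We use tournaments of tests, as in Le Cam (1973) and Birgé (1983). The tests are the usual linear tests between convex sets [see Goldenshluger, Juditsky and Nemirovski (2015)]. Neykov (2023) iterates local coverings in a related way for direct observations.

By adding independent noise, split (1.1) into $\ell$ independent copies of precision $n/\ell$. Write $F=\Delta_jf$.

Let $\Gamma,\Gamma'\subset A_1K_j$ be compact and convex, with closest points $h,h'$ in the seminorm $\|\cdot\|_\mu$, and let $d=h-h'$. If $F\in\Gamma$, then $\langle F-h,d\rangle_\mu\ge0$. If $F\in\Gamma'$, then $\langle F-h',d\rangle_\mu\le0$. Since $0\le\chi_j\le1$, one copy gives an unbiased Gaussian estimate of $\langle F,d\rangle_\mu$ with variance at most $\ell\|d\|_\mu^2/n$. Comparing it with $\langle(h+h')/2,d\rangle_\mu$ tests $\Gamma$ against $\Gamma'$, with error probabilities at most $\exp(-n\|d\|_\mu^2/(8\ell))$.

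Put $r_0=0$ and $r_{i+1}=3(r_i+2A_1\varepsilon)$. We construct $F_0=0,F_1,\dots,F_\ell$ such that, with high probability,

$$F-F_i\ \text{ is within $L^2$-distance $r_i$ of }\ 2A_1E_j(\mu,\eta_i). \tag{7.4}$$

This holds for $i=0$. Given (7.4), $F$ lies in one of $\exp H(E_j(\mu,\eta_i),\varepsilon)$ known closed balls of radius $r_i+2A_1\varepsilon$. Call their nonempty intersections with $A_1K_j$ cells. Using a fresh copy of the data, test every pair of cells whose $\mu$-distance is at least $2A_1\sqrt{\eta_{i+1}}$. Select a cell that loses no test, and let $F_{i+1}$ be the center of its ball. If there is no such cell, put $F_{i+1}=0$.

By (4.1), a fixed cell containing $F$ loses no test, except with probability at most $\varepsilon^2$. If it loses none, it was not tested against the selected cell. The two cells then contain points $h$ and $h'$ with $h-h'\in2A_1E_j(\mu,\eta_{i+1})$. The decomposition

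$$F-F_{i+1}=(F-h)+(h-h')+(h'-F_{i+1})$$

proves (7.4) for $i+1$.

Thus $\|F-F_\ell\|\le C3^\ell\varepsilon$, except with probability at most $\ell\varepsilon^2$. Projecting $F_\ell$ onto $A_1K_j$ bounds the loss on the exceptional event by a constant. ∎

The following observation will be used repeatedly. For accuracy $\varepsilon\ge n^{-C}$, the levels with $2^{-js^*}<\varepsilon$ can be dropped, at a total cost $C\varepsilon$ in norm. Only $O(\ln n)$ levels remain. Each may use its own measure, since averaging the measures costs a factor $O(\ln n)$ in precision. Their errors are added by the triangle inequality. Hence, up to logarithmic factors, we may treat one level at a time.

**Proof of Theorem 1.** By Lemma 1, $\varepsilon^2\ge c/n$. Fix $j$ with $2^{-js^*}\ge\varepsilon$, and put $k=(2^{-js^*}/\varepsilon)^{2/\gamma}\ge1$. We show that $\Delta_jf$ can be estimated with risk $\lesssim\varepsilon^2$ at a precision

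$$n'\lesssim n\min(k,2^{j/2}). \tag{7.5}$$

Let $\eta_0\ge1$ be a constant that bounds $\|h\|^2$ on every $K_j$.

By (2.3), keeping the $\lceil k\rceil$ largest coordinates of a grid vector leaves a squared error of at most $C2^{-2js^*}k^{-\gamma}=C\varepsilon^2$. Rounding these coordinates to multiples of $\varepsilon N^{-1/2}$ shows that $H(K_j,C\varepsilon)\le Ck\ln n$. Lemma 4, with $\mu=\mu_*$, $\ell=1$ and $\eta_1=1/n$, now applies at a precision $n'\lesssim nk$.

For the other bound, take

$$\mu=\tfrac12(\mu_*+\mu_j),\qquad n\eta_{i+1}=\sqrt{n\eta_i},\qquad\ell=\lceil\log_2\ln(n\eta_0)\rceil.$$

Then $1\le n\eta_\ell\le e$, so Lemma 1 gives $\|h\|\le C\varepsilon$ on $E_j(\mu,\eta_\ell)$. By Lemma 2,

$$H(E_j(\mu,\eta_i),C\varepsilon)\le C2^{j/2}n\eta_{i+1}.$$

Therefore (4.1) holds at the precision $n'=C\ell n(2^{j/2}+\ln n)$. Since $9^\ell\lesssim1$, this proves (7.5).

Finally, $\varepsilon^{-2}=k^\gamma(2^{j/2})^{4s^*}$ and $\gamma+4s^*=4s-\gamma$. Hence

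$$\min(k,2^{j/2})\le\varepsilon^{-2/(4s-\gamma)}, \tag{7.6}$$

which completes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 3 at the sample size $\lceil C(j+1)^C2^{2js/\beta}\rceil$. For large $C$, the assumed rate rules out the second term of the minimum. Thus

$$S_j\le C(j+1)^C\,2^{2js(1/\beta-1)}. \tag{7.7}$$

Put $\varepsilon^2=n^{-\alpha}$ and $G=\varepsilon^{-2\kappa(\beta)}\ge1$, so that $n=G\varepsilon^{-2/\beta}$. It suffices to estimate each level with $2^{-js^*}\ge\varepsilon$ with risk $\lesssim\varepsilon^2$, at a precision $\lesssim n$.

Under a measure that nearly attains $S_j$, the unbiased linear estimator of $\Delta_jf$ has risk at most $2S_j/n$. If $2^{-js}\ge\varepsilon$, this is $\lesssim\varepsilon^2$ by (7.7). For $p\ge2$ there are no other levels.

Now let $p<2$ and $2^{-js}<\varepsilon\le2^{-js^*}$. Define $k$ as in the previous proof and let $L=2^j/k>1$. Then

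$$2^{2js}=\varepsilon^{-2}L^\gamma,\qquad\varepsilon^{-2}=k^{2s}L^{2s-\gamma}.$$

Each coordinate of the grid vector of the linear estimator has variance at most $\sigma^2=2S_j/(Nn)$. Choose the element of $A_1K_j$ whose grid vector is nearest to it in $\ell_\infty$. By (2.3) and the inequality $|w|_2^2\le|w|_p^p|w|_\infty^{2-p}$, its risk is

$$\lesssim2^{-jps^*}\sigma^{2-p}=\varepsilon^p(k\sigma^2)^{1-p/2}.$$

By (7.7), $k\sigma^2\lesssim\varepsilon^2L^{\rho-1}/G$. So this estimator suffices if $G\ge L^{\rho-1}$.

Also, $R^{\rm seq}_{n_0}<\varepsilon^2$ for some $n_0\lesssim\varepsilon^{-2/\beta}$. So (7.5), applied at $n_0$, suffices if $G\ge\min(k,2^{j/2})$. It remains to check that

$$\min(L^{\rho-1},k,2^{j/2})\le G.$$

This is clear for $\rho\le1$, and it follows from (7.6) for $\rho\ge2$. For $1<\rho<2$, with $\kappa=\kappa(\beta)$,

$$G=k^{2s\kappa}\,(L^{\rho-1})^{(2s-\gamma)\kappa/(\rho-1)}.$$

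By (4.2), the two exponents are positive and add up to one. Hence $G\ge\min(k,L^{\rho-1})$. ∎

### 7.3. Continuous and passive sampling

**Proof of Theorem 4.** (i) Fix $\mu$. Let $\varphi_{u,t}=g(u,t-\cdot)$ and $\Sigma=\iint\varphi_{u,t}\otimes\varphi_{u,t}\,\mu(du)\,dt$. Then $\operatorname{tr}\Sigma\le1$, and (1.1) is equivalent to observing $\sqrt n\,\Sigma^{1/2}f$ in standard white noise on $L^2(T)$.

We use the lower barrier argument of Batson, Spielman and Srivastava (2012). We choose $\varphi_i=\varphi_{u_i,t_i}$ inductively so that

$$X_i=\mathrm{Id}+\sum_{l\le i}\varphi_l\otimes\varphi_l-\frac i3\Sigma$$

is positive and invertible, with $\operatorname{tr}(\Sigma X_i^{-1})\le1$. This holds for $i=0$.

Let $a_r$ be the eigenvalues of $X_i^{-1/2}\Sigma X_i^{-1/2}$, and let $Y=X_i-\Sigma/3$, so that $Y\ge2X_i/3$. The eigenvalues of $Y^{-1/2}\Sigma Y^{-1/2}$ are $b_r=a_r/(1-a_r/3)$. They satisfy $\sum b_r\le3/2$ and $\sum(b_r-a_r)\le\frac13\sum b_r^2$. By the Sherman–Morrison formula,

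$$\operatorname{tr}\bigl[\Sigma(Y+\varphi\otimes\varphi)^{-1}\bigr]=\sum_rb_r-\frac{\langle Y^{-1}\Sigma Y^{-1}\varphi,\varphi\rangle}{1+\langle Y^{-1}\varphi,\varphi\rangle}.$$

For $\varphi=\varphi_{u,t}$ drawn from $\mu(du)\,dt$, the numerator has mean $\sum b_r^2$ and the denominator has mean at most $5/2$. Some point therefore makes the ratio at least $\frac13\sum b_r^2$, which completes the induction.

Let $\Psi h=(\langle h,\varphi_i\rangle)_{i\le3n}$. The positivity of $X_{3n}$ means that $n\Sigma\le\Psi^*\Psi+\mathrm{Id}$. Hence $\sqrt n\,\Sigma^{1/2}=T_1\Psi+T_2$ for some contractions $T_1$ and $T_2$. Apply $T_1$ to the $3n$ observations, and add independent Gaussian noise of covariance $\mathrm{Id}-T_1T_1^*$. This reproduces the continuous observation up to the shift $-T_2f$, whose norm is at most $\|f\|\le C$.

Take an estimator with risk at most $\varepsilon^2$ in the continuous model. Repeat the construction five times, and compute five estimates. Select the one about which the smallest ball containing three of the estimates can be drawn. If three estimates are within $x$ of $f$, the selected one is within $3x$.

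Without the shift, the error would therefore exceed $3x$ with probability at most $10(\varepsilon/x)^6$. The likelihood ratio of the shift has second moment at most $\exp(5\|f\|^2)$. By the Cauchy–Schwarz inequality, the actual probability is at most $C(\varepsilon/x)^3$. Integration gives a risk of at most $C\varepsilon^2$.

(ii) One inequality between the exponents follows from (i). For the other, take a passive procedure with risk less than $\varepsilon^2$, and let $\mu_*$ be its measure from the proof of Lemma 1.

Draw a function uniformly from a finite subset of $A_0E_j(\mu_*,\eta)$ with mutual distances exceeding $4\varepsilon$. Translate it by an independent uniform shift, which is revealed after sampling. The design is independent of both. By (7.1) with $f'=0$, the mutual information given the shift is at most $A_0^2n\eta/2$. Fano's inequality gives

$$H(E_j(\mu_*,\eta),C\varepsilon)\le C(1+n\eta).$$

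Apply Lemma 4 with $\eta_{i+1}=\eta_ie^{-\sqrt{\ln n}}$, stopping at the first $\ell$ for which $\eta_\ell\le1/n$. Then $\ell=O(\sqrt{\ln n})$, and (4.1) holds at a precision $n'=n^{1+o(1)}$. Hence $R^{\rm con}_{n'}\le n^{o(1)}R_n^{\rm pas}$. ∎

### 7.4. Proof of Theorem 3

By Theorem 4(i), it suffices to prove the lower bounds for $R_n^{\rm seq}$ and $R_n^{\rm pas}$, and the upper bounds for $R_n^{\rm seq}$ and $R_n^{\rm con}$. We may assume that $n$ is large. At level $j$, put

$$r=N^{-s_\theta},\qquad\sigma^2=N^{2\nu}/n.$$

Since $k\asymp N^\theta$, we have $r\asymp N^{-s^*}k^{-\gamma/2}=N^{-s}W^{\gamma/2}$.

*Lower bounds.* Let $j$ be so large that $W\ge64$. Let $\Phi$ be the Fejér kernel of degree $W/64$, scaled so that $\|\Phi\|=1$. Then $\|\Phi\|_p\le CW^{-\gamma/2}$. Define

$$\psi_d(t)=\sqrt2\,\Phi(kt)\cos\bigl(2\pi(7N/32+d)t\bigr),\qquad d\in D_j.$$

These functions are orthonormal. The frequencies of $\psi_d$ are congruent to $\pm d$ modulo $k$. They lie in $3N/16\le|m|\le N/4$, where $\chi_j=1$ and all the other multipliers vanish. So only the weak channel of level $j$ sees $\psi_d$, and

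$$\|\psi_d*g(u,\cdot)\|\le N^{-\nu},\qquad u\in U. \tag{7.8}$$

On the progression $t+k^{-1}\mathbb Z$, the mean square of $\sum_dc_d\psi_d$ equals $\Phi(kt)^2\sum_dc_d^2$. Since $p<2$, this gives

$$\Bigl\|\sum_dc_d\psi_d\Bigr\|_p\le CW^{-\gamma/2}\Bigl(\sum_dc_d^2\Bigr)^{1/2}.$$

Hence every such combination with $L^2$-norm at most $cr$ belongs to $\min(1,A_0)K_j$.

Take the smallest $j$ with $r\le\sigma$, for which $r^2\asymp n^{-\beta}$. Lemma 1 applies to $h=cr\psi_d$, by (7.8), and gives $R_n^{\rm seq}\ge cn^{-\beta}$.

Next take the largest $j$ with $k\sigma^2\le c^2r^2$, for which $k\sigma^2\asymp n^{-\alpha}$. Let

$$f=\frac\sigma2\sum_{d\in D_j}\xi_d\,\psi_d(\cdot-X),$$

with independent random signs $\xi_d$ and a uniform shift $X$. Then $f\in B$. A passive design is independent of $X$. By (7.1) and (7.8), flipping one sign gives a divergence whose mean over $X$ is at most $n\sigma^2N^{-2\nu}/2=1/2$. Even when $X$ is revealed, each sign is therefore misjudged with probability at least $1/4$. Thus $R_n^{\rm pas}\ge|D_j|\sigma^2/16\ge cn^{-\alpha}$.

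*The sequential upper bound.* Put $\varepsilon^2=n^{-\beta}$. Since $2s^*\ge\gamma>\beta$, the levels with $N>n$ can be dropped. For each remaining level, we estimate the grid vector $x$ of $\Delta_jf$ with risk $\lesssim\varepsilon^2$, using $\lesssim n$ observations. The levels are run in parallel, and rescaling $n$ by a logarithmic factor then gives the claim. The final estimate is projected onto the set of grid vectors of $A_1K_j$, so events of probability $O(1/n)$ can be ignored.

Split the indices into the $W$ residue classes modulo $W$, which we call blocks. Each block is a copy of $\mathbb Z_k$. Let $P$ be the orthogonal projection that removes the frequencies $D_j\cup(-D_j)$ within every block. By (5.4), an observation at $i/N$ has mean $(Px)_i$ in the strong channel and mean $N^{1/2-\nu}x_i$ in the weak channel.

**Stage 1.** Observe every grid point $\lceil n/N\rceil$ times in the strong channel. Choose a vector $\tilde x$ with $|\tilde x|_p\le CN^{-s^*}$ such that $P\tilde x$ is within $C(N\ln n/n)^{1/2}$ of the averages in $\ell_\infty$. This is a constraint of the type used by Candès and Tao (2007). The true $x$ satisfies it, except with probability $O(1/n)$. The residual $w=x-\tilde x$ then satisfies

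$$|w|_p\le CN^{-s^*},\qquad|Pw|_\infty\le C(N\ln n/n)^{1/2}.$$

By Hölder's inequality,

$$|Pw|_2^2=\langle w,Pw\rangle\le|w|_p\,|Pw|_2^{2-2/p}\,|Pw|_\infty^{2/p-1}.$$

Since $ps^*\ge1-p/2$, it follows that

$$|Pw|_2^2\le|w|_p^p\,|Pw|_\infty^{2-p}\lesssim n^{-(1-p/2)}\le\varepsilon^2. \tag{7.9}$$

For a block $b$, let $w_b$ be the restriction of $w$, and let $a_b=k^{-1/2}|w_b|_1$. Then $a_b\le k^{-\gamma/2}|w_b|_p$. We apply (5.3) to $w_b-Pw_b$, and use $Nk\le CN^{2\nu}$ from (5.2). This gives

$$\sum_ba_b^p\le Cr^p,\qquad|w_b|_2\le C(\ln n)^2(a_b+|Pw_b|_2),\qquad|Pw_b|_2\le C\sigma\sqrt{\ln n}. \tag{7.10}$$

If $r\le\varepsilon$, then (7.9) and (7.10) give $|w|_2^2\lesssim\varepsilon^2$, and we stop. Otherwise, put

$$L=(r/\varepsilon)^{2/\gamma}>1,\qquad\lambda=\varepsilon L^{-1/2}\ln n.$$

By (5.1) and $\rho>1$,

$$\sigma^2=\varepsilon^2L^{-\rho},\qquad\lambda\ge\sigma\ln n,\qquad(r/\lambda)^p\le L,\qquad r^p\lambda^{2-p}\lesssim\varepsilon^2. \tag{7.11}$$

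From now on we condition on Stage 1.

**Stage 2.** In each block, draw $\lceil(\ln n)^6\rceil$ indices independently and uniformly. Observe each of them $\lceil n/W\rceil$ times in the weak channel. This estimates $\sqrt k\,w_i$ with variance at most $\sigma^2$. All these estimation errors are at most $\lambda$, except with probability $O(1/n)$. Select a block if one of its estimates is at least $2\lambda$ in absolute value.

Suppose that $a_b\ge6\lambda$. Then $|w_b|_2\le C(\ln n)^2a_b$, by (7.10). For a uniform index $i$ in the block, $\sqrt k|w_i|$ has mean $a_b$ and second moment $|w_b|_2^2$. By the Paley–Zygmund inequality, it is at least $3\lambda$ with probability at least $c(\ln n)^{-4}$. Hence all such blocks are selected, except with probability $O(1/n)$.

On the unselected blocks we keep $\tilde x$. By (7.9)–(7.11), their total squared error is

$$\lesssim|Pw|_2^2+\sum_{b:\,a_b<6\lambda}a_b^2\lesssim\varepsilon^2+r^p\lambda^{2-p}\lesssim\varepsilon^2.$$

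The number of selected blocks is at most the number $Q$ of blocks in which some drawn index has $\sqrt k|w_i|\ge\lambda$. We have

$$\mathbb EQ\lesssim k^{-1}|w|_p^p(\sqrt k/\lambda)^p\le C(r/\lambda)^p\le CL.$$

Since $Q$ is a sum of $W$ independent indicators and $1\le\bar\rho\le2$,

$$\mathbb EQ^2\lesssim\min(L,W)^2\le L^{\bar\rho}W^{2-\bar\rho}.$$

**Stage 3.** Share $n$ new observations of the weak channel equally among the points of the selected blocks, rounding up, and estimate these coordinates by rescaled averages. This uses at most $2n$ observations. Given Stage 2, the total variance is at most

$$(Qk)^2N^{2\nu-1}/n=Q^2\sigma^2k/W.$$

The condition $\theta\le1-1/\bar\rho$ gives $k\le CW^{\bar\rho-1}$. By (7.11), the mean total variance is therefore $\lesssim\varepsilon^2L^{\bar\rho-\rho}\le\varepsilon^2$. This proves $R_n^{\rm seq}\lesssim n^{-\beta}$.

*The continuous upper bound.* Let $\mu$ be uniform on the weak and strong channels of the levels with $N\le n$. We then observe $Px$ and $x$ with Gaussian errors whose coordinate variances are $\lesssim N/n$ and $\lesssim\sigma^2$, respectively. Choose $\tilde x$ as in Stage 1, but consistent in $\ell_\infty$ with both observations. Up to logarithmic factors, (7.9) and (7.10) still hold, and in addition $a_b\lesssim\sigma\sqrt k$. Hence

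$$|w|_2^2\lesssim n^{-\beta}+\min\{r^2,\ r^p(k\sigma^2)^{1-p/2}\}.$$

Put $\delta^2=n^{-\alpha}\ge n^{-\beta}$. If $r\le\delta$, the bound is $\lesssim\delta^2$. Otherwise, let $L=(r/\delta)^{2/\gamma}>1$. By (5.1),

$$k\sigma^2\asymp\delta^2L^{-\gamma(1/\alpha-1)}\le\delta^2/L,$$

because $\gamma(1/\alpha-1)\ge\rho>1$. Since $r^p=\delta^pL^{1-p/2}$, the bound is again $\lesssim\delta^2$. Thus $R_n^{\rm con}\lesssim n^{-\alpha}$. ∎
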